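# AN INTEGRAL TEST FOR INERTIAL ACCELERATION ON HEREDITARY CLASSES OF NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** For nonexpansive mappings in Hilbert spaces, the best worst-case residual after $n$ evaluations has order $1/n$. We determine which classes of such mappings allow a better order, among all classes that contain the identity and zero mappings and are closed under translation, rescaling, compression, direct sums and pointwise limits. The plane similarities in such a class define an angle function $\psi$. A deterministic method with residual $o(1/n)$ uniformly over the class exists if and only if $\int_0^1\psi(v)\,dv/v=\infty$. In that case we determine the best speed-up over Halpern's iteration up to a power $1+o(1)$. One multi-step inertial method attains it for all these classes at once, without being told anything about the mapping, and its outer iterates converge weakly whenever a fixed point exists.

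Keywords and phrases: Nonexpansive Mappings, Multi-step Inertia, Weak Convergence, Oracle Complexity, Numerical Range.

2010 Mathematical Subject Classification: 47H05, 47H09, 47J25, 65K15, 90C60.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space and let $T:H\to H$ be nonexpansive, with a nonempty set $F(T)$ of fixed points. We measure the quality of a point $x$ by its residual $\|x-Tx\|$. The Krasnoselskii-Mann iteration with constant relaxation has residual $O(1/\sqrt n)$ [5].

Inertial versions were introduced in the hope of carrying Nesterov's acceleration over to fixed point problems. Following Boţ *et al.* [3], Shehu [21] studied

$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_n\big((1-\beta_n)w_n+\beta_nTw_n\big),\tag{1}$$

which admits $\theta_n=1$. He proved weak convergence and the bound $O(1/\sqrt n)$ for the smallest of the first $n$ residuals. Wider parameter ranges for related schemes were found in [6, 15].

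The limits of acceleration are known at two extremes. Halpern's iteration has residual $O(1/n)$ [14, 20]. No deterministic method improves this order on the class of all nonexpansive mappings [19], even if it uses derivatives [9]. The estimate $o(1/n)$ of Boţ and Nguyen [4] therefore holds for each mapping separately, but not uniformly. For gradient steps of smooth convex functions, on the other hand, the order $1/n^2$ is attainable [10, 11].

Our aim is to find out which classes of nonexpansive mappings allow a rate better than $1/n$, how large the gain is, and whether a method has to know the class. We consider every class with the following closure properties.

**Definition:** A class $\mathcal T$ of nonexpansive self-mappings of real Hilbert spaces is *hereditary* if it contains the identity and the zero mapping of every space, and:

(H1) if $T:H\to H$ is in $\mathcal T$, $V:H'\to H$ is a linear isometry, $a\in H$, $a'\in H'$ and $t>0$, then $x\mapsto t^{-1}V^*T(a+tVx)+a'$ is in $\mathcal T$;

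(H2) if $T_1,T_2\in\mathcal T$, then $T_1\oplus T_2\in\mathcal T$;

(H3) pointwise limits of sequences in $\mathcal T$ are in $\mathcal T$.

The nonexpansive, the firmly nonexpansive and the proximal mappings are examples. More are given in Section 5.

Let $K$ be the set of $\lambda\in\mathbb C$ such that multiplication by $1-\lambda$ on $\mathbb C=\mathbb R^2$ belongs to $\mathcal T$. For $v,\varepsilon\in(0,1)$ put

$$\psi(v):=\min\Big\{\frac\pi2-|\arg\lambda|:\lambda\in K,\ |\lambda|\ge v\Big\},\qquad S_\psi(\varepsilon):=\exp\int_\varepsilon^1\frac{2\psi(v)}{\pi+2\psi(v)}\frac{dv}v.\tag{2}$$

Let $N_{\mathcal T}(\varepsilon)$ be the least $n$ for which some deterministic method, using at most $n$ evaluations of $T$, returns $y$ with $\|y-Ty\|\le\varepsilon\operatorname{dist}(0,F(T))$ for every $T\in\mathcal T$ that acts on $\ell^2$ and has a fixed point. We prove that, for every hereditary class, $0<\varepsilon<1/8$ and $0<\eta\le1$,

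$$\frac{c}{\varepsilon\,S_\psi(\varepsilon)}\le N_{\mathcal T}(\varepsilon)\le\frac{C_\eta}{\varepsilon\,S_\psi(\varepsilon)^{1-\eta}}.\tag{3}$$

Here $c>0$ is absolute and $C_\eta$ depends only on $\eta$. The upper bound is attained by a single method, which depends neither on $\mathcal T$ nor on $\eta$ or $\varepsilon$.

The gap in (3) is a small power of the speed-up $S_\psi$ alone, with no further power or logarithm of $\varepsilon$. This gives an exact criterion:

$$N_{\mathcal T}(\varepsilon)=o(1/\varepsilon)\quad\Longleftrightarrow\quad\int_0^1\frac{\psi(v)}v\,dv=\infty.\tag{4}$$

In particular, acceleration requires no potential, and it can occur even when $K$ is tangent to the imaginary axis.

The closest earlier work concerns linear equations, whose optimal rates are governed by the shape of the spectrum [7, 18]. Azizian *et al.* [1] applied that theory to nonlinear problems and obtained local guarantees near a solution. Our bounds are global and hold for nonlinear, nonsmooth mappings. The integral in (4) is of the kind that occurs in the angular derivative problem for conformal mappings [8, Chapter V].

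We borrow several ideas:

- multi-step inertia [13] and the hybrid proximal extragradient step [22];
- repeated regularization [11];
- multipliers and the continuation argument of control theory [16, 24], which were brought to optimization in [12];
- Nemirovsky's reduction of lower bounds to polynomial approximation [17].

The multipliers of [24] rely on a potential. Our main new tool, Lemma 5, does without one. It uses harmonic functions on strips to exploit a different angle at each scale.

Section 2 collects the preliminaries. Section 3 describes the method and proves weak convergence. Section 4 proves the upper bound in (3), and Section 5 proves the lower bound and the criterion. Section 6 lists what remains open.

## 2. PRELIMINARIES

**Definition:** Let $0\le\varphi<\pi/2$. A Lipschitz mapping $A:H\to H$ is *$\varphi$-monotone* if, for each $a\in H$ and each finite-dimensional subspace $E$, the derivative $J$ of $E\ni x\mapsto P_EA(a+x)$ satisfies, at almost every point,

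$$\langle Ju,u\rangle+\langle Ju',u'\rangle\ge\tan\varphi\,\big|\langle Ju,u'\rangle-\langle Ju',u\rangle\big|\qquad\forall u,u'\in E.\tag{5}$$

With $\zeta=u+iu'$, this reads $\operatorname{Re}\langle J\zeta,\zeta\rangle\ge\tan\varphi\,|\operatorname{Im}\langle J\zeta,\zeta\rangle|$. For $\varphi=0$ it is ordinary monotonicity.

A *profile* is a nondecreasing function $\psi:(0,1)\to[0,\pi/2]$. We write $A\in\mathcal A(\psi)$ if $A+(v\tan\varphi)I$ is $\varphi$-monotone whenever $v\in(0,1)$, $0\le\varphi\le\psi(v)$ and $\varphi<\pi/2$.

For any profile we define $S_\psi$ on $(0,1]$ by (2). The function $\chi(x):=2x/(\pi+2x)$ in that formula is increasing, concave and $1$-Lipschitz on $[0,\pi/2]$, with $\chi(0)=0$ and $\chi\le1/2$.

**Lemma 1:** Let $\mathcal T$ be hereditary. Then $K$ is compact, convex and symmetric about the real axis, and $[0,1]\subset K\subset\{|1-\lambda|\le1\}$. The function $\psi$ in (2) is a profile, and $I-T\in\mathcal A(\psi)$ for every $T\in\mathcal T$.

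**Proof:** Closedness follows from (H3), and symmetry from (H1) with complex conjugation. Convexity follows from (H2) and (H1) with $Vx=(\sqrt s\,x,\sqrt{1-s}\,x)$. The inclusions and the monotonicity of $\psi$ are then clear.

Let $J$ be a derivative as in the definition, with $A=I-T$. By (H1) and (H3), $I-J\in\mathcal T$. By (H2), so is its complexification. Compress it with the real isometry $\mathbb C\ni s\mapsto s\zeta$, where $\|\zeta\|=1$. This shows that $\lambda:=\langle J\zeta,\zeta\rangle\in K$.

Let $\varphi\le\psi(v)$ and $\varphi<\pi/2$. If $|\lambda|\ge v$, then $\operatorname{Re}\lambda\ge\tan\varphi\,|\operatorname{Im}\lambda|$. If $|\lambda|<v$, then $\operatorname{Re}\lambda\ge0$ and $|\operatorname{Im}\lambda|<v$. In both cases $\operatorname{Re}\lambda+v\tan\varphi\ge\tan\varphi\,|\operatorname{Im}\lambda|$. ∎

**Definition:** Let $A$ be monotone and Lipschitz, and let $\nu>0$. A *$\nu$-solver* for $A$ takes a vector $p$ and a starting point $x$. It returns a point $y$, together with $Ay$, such that

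$$\|By\|\le\frac\nu2\|x-x^*\|,\qquad\text{where }B:=A+\nu I-p\ \text{ and }\ Bx^*=0.\tag{6}$$

For $a>0$ and $0\le b<\nu$, a $\nu$-solver for $A$ is a $\frac{\nu-b}a$-solver for $(A+bI)/a$.

**Lemma 2:** The following hold.

(i) After $j\ge1$ consecutive calls of a $\nu$-solver, $\|By\|\le2^{-j}\nu\|x-x^*\|$ and $\|y-x^*\|\le2^{-j}\|x-x^*\|$. Two calls give

$$\|By\|\le\frac\nu3\|y-x\|.\tag{7}$$

Conversely, (7) implies (6).

(ii) If $\nu\le\nu'\le k\nu$, then a $\nu$-solver can be built from a number of calls of a $\nu'$-solver that depends only on $k$.

(iii) One call of a $16\nu$-solver yields $y$ with $\|By\|\le32\nu\|x-x^*\|$.

(iv) If $A=I-T$ with $T$ nonexpansive, then two evaluations give an $8$-solver.

**Proof:** Part (i) follows from $\nu\|y-x^*\|\le\|By\|$ and the triangle inequality.

For (ii) and (iii), let $x'$ be the zero of $B':=B+(\nu'-\nu)(\cdot-x)$. Strong monotonicity gives $(\nu'-\nu)\langle x-x',x'-x^*\rangle\ge\nu\|x'-x^*\|^2$. Hence $\|x-x'\|\le\|x-x^*\|$ and $\|x'-x^*\|\le(1-\nu/\nu')\|x-x^*\|$. After $j\ge1$ calls on $B'$, started at $x$,

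$$\|By\|\le2\nu'\|x-x^*\|,\qquad\|y-x^*\|\le(1-\nu/\nu'+2^{-j})\|x-x^*\|.$$

The first inequality gives (iii). For (ii), take $2^j\ge2k$ and repeat.

For (iv), take $y=x-Bx/8$. Then $By=Ay-Ax$, so $\|By\|\le\|Bx\|/4\le\frac52\|x-x^*\|$. ∎

**Lemma 3:** (Opial's lemma and demiclosedness, see [2]) Let $T$ be nonexpansive with $F(T)\ne\emptyset$. If $y_j\rightharpoonup y$ and $y_j-Ty_j\to0$, then $y\in F(T)$. If $\|u_j-\bar x\|$ converges for each $\bar x\in F(T)$ and all weak cluster points of $\{u_j\}$ lie in $F(T)$, then $\{u_j\}$ converges weakly to a point of $F(T)$.

**Lemma 4:** (Tsuji [23, Theorem III.67], combined with the maximum principle) Let $u\ge0$ be continuous and subharmonic on $\mathbb C$, and let $0<\rho<1/4$. Suppose that, for $2\rho<t<1/2$, $u$ vanishes on a nonempty closed arc of $\{|\lambda|=t\}$ whose complement has angular length $\Theta(t)\le2\pi$, with $\Theta$ measurable. Then, with an absolute constant $C$,

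$$\max_{|\lambda|\le\rho}u\le C\exp\Big(-\pi\int_{2\rho}^{1/2}\frac{dt}{t\,\Theta(t)}\Big)\max_{|\lambda|\le1}u.$$

For $w,a\in\ell^2(\mathbb Z;H)$ put $(w,a):=\sum\langle w_n,a_n\rangle$ and $\hat w(\omega):=\sum w_ne^{-in\omega}$. A *symbol* is a measurable function $M$ on $(0,\pi]$, extended by $M(-\omega)=\overline{M(\omega)}$. It acts on sequences by $\widehat{Mw}=M\hat w$. An integral sign without limits means $\frac1\pi\int_0^\pi d\omega$, so that

$$(Mw,a)=\operatorname{Re}\int M\langle\hat w,\hat a\rangle .$$

## 3. WEAK CONVERGENCE ANALYSIS

The basic step is an inertial iteration for $B=A+\mu I-p$. Let $G(z)=\sum_{k\ge0}g_kz^k$ have real coefficients, with $g_0>0$. Define inertial factors by

$$\sum_{k\ge1}\theta_kz^k:=1-\frac{g_0}{(1-z)G(z)}.$$

Given $x_0$ and a tolerance $\sigma>0$, compute, for $n\ge0$,

$$\begin{cases}w_n=x_n+\sum_{k=1}^n\theta_k(x_{n+1-k}-x_{n-k}),\\[2pt] y_n\ \text{such that}\ \|y_n+g_0By_n-w_n\|\le\sigma\|By_n\|,\\[2pt] x_{n+1}=w_n-g_0By_n.\end{cases}\tag{8}$$

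Comparing generating functions gives

$$x_{n+1}=x_0-\sum_{k=0}^ng_kBy_{n-k},\qquad\|y_n-x_{n+1}\|\le\sigma\|By_n\|.\tag{9}$$

In Section 4 we assemble solvers from runs of (8). They are used in the following outer iteration, whose analysis is that of [22].

**Theorem 1:** Let $T:H\to H$ be nonexpansive with $F(T)\ne\emptyset$. Put $A:=I-T$ and $\mu_j:=4^{-j}$, and choose $u_1\in H$. Obtain $y_j$ by two consecutive calls of a $\mu_j$-solver on $B_j:=A+\mu_j(\cdot-u_j)$, started at $u_j$, and set

$$u_{j+1}=u_j-\mu_j^{-1}Ay_j.\tag{10}$$

Then $\{u_j\}$ and $\{y_j\}$ converge weakly to the same fixed point of $T$, and

$$\|y_j-Ty_j\|\le\sqrt2\;4^{-j}\operatorname{dist}(u_1,F(T)).\tag{11}$$

**Proof:** We have $u_{j+1}-y_j=-B_jy_j/\mu_j$, so (7) gives $\|u_{j+1}-y_j\|\le\frac13\|u_j-y_j\|$. For $\bar x\in F(T)$, monotonicity gives $\langle Ay_j,y_j-\bar x\rangle\ge0$. Therefore

$$\begin{aligned}\|u_{j+1}-\bar x\|^2-\|u_j-\bar x\|^2&=\|u_{j+1}-y_j\|^2-\|u_j-y_j\|^2-\frac2{\mu_j}\langle Ay_j,y_j-\bar x\rangle\\&\le-\frac89\|u_j-y_j\|^2.\end{aligned}$$

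Thus $\|u_j-\bar x\|$ converges and $\sum\|u_j-y_j\|^2\le\frac98\|u_1-\bar x\|^2$. Since $\|Ay_j\|\le\frac43\mu_j\|u_j-y_j\|$, we obtain (11). Lemma 3 gives the weak convergence. ∎

## 4. RATE OF CONVERGENCE ANALYSIS

This section proves the following result.

**Theorem 2:** For each $\mu\in(0,1/4]$ there is a deterministic procedure, depending only on $\mu$, which is a $\mu$-solver for $I-T$ for every nonexpansive $T:H\to H$. For every profile $\psi$ with $I-T\in\mathcal A(\psi)$ and every $\eta\in(0,1]$, it uses at most

$$C_\eta\,\mu^{-1}S_\psi(\mu)^{-(1-\eta)}\tag{12}$$

evaluations of $T$. With these solvers, the points $y_1,\dots,y_j$ of Theorem 1 cost at most $C_\eta4^jS_\psi(4^{-j})^{-(1-\eta)}$ evaluations in total. The constants depend only on $\eta$.

In Lemmas 5–7 we fix $\eta\in(0,1/6]$. The letters $c,C$ denote positive constants that depend only on $\eta$, and $\asymp$ means comparability up to such constants.

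**Lemma 5:** There is $r\in[1-\eta,1)$, depending only on $\eta$, with the following property. Let $\varphi:(0,\infty)\to[0,\pi/2-\eta]$ be nondecreasing, and let $\beta:(0,\infty)\to[0,\infty)$ be bounded and measurable. Suppose that $A+\beta(t)I$ is $\varphi(t)$-monotone for every $t$. Then there are symbols $M,M_0,D$ such that

$$(Mw,a)+(Dw,w)\ge0\tag{13}$$

whenever $x\in H$, $w\in\ell^2(\mathbb Z;H)$ and $a_n=A(x+w_n)-Ax$. On $(0,\pi]$ they satisfy

$$\operatorname{Re}M\ge c\omega^r,\quad|M-M_0|\le C\omega^2,\quad|M_0|\asymp\omega^r,\quad(1-\eta)\varphi(\omega)\le\arg M_0(\omega)\le\sup\varphi,\tag{14}$$

$$0\le D(\omega)\le C\int_0^\infty\beta(t)\min\{1,\omega^2/t^2\}\,t^{r-1}dt+C\omega^2\sup\beta.\tag{15}$$

**Proof:** *Step 1: one angle and one scale.* Let $A'$ be $\varphi$-monotone on a finite-dimensional space, for a constant $\varphi$, with $A'0=0$. Put $l:=\tan\varphi$ and fix $Y>0$. Let $\mathcal L$ be the Fourier multiplier on $\mathbb R$ given by

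$$\mathcal L(\xi)=\frac{\xi\tanh(Y\xi)}{1-il\tanh(Y\xi)}.$$

We claim that $\int_{\mathbb R}\langle A'\gamma,\mathcal L\gamma\rangle\ge0$ for every curve $\gamma$ in the Sobolev space $W^{1,2}(\mathbb R)$.

Convolution and subtraction of constants preserve (5). By mollification and density, we may therefore assume that $A'$ is smooth and $\hat\gamma\in C_c^\infty$. Define $u$ on $\mathbb R\times[0,Y]$ by its Fourier transform in the first variable:

$$\hat u(\xi,s)=\hat\gamma(\xi)\,\frac{\cosh\xi(Y-s)-il\sinh\xi(Y-s)}{\cosh\xi Y-il\sinh\xi Y}.$$

Then $u$ is real, harmonic and rapidly decreasing in the first variable, and $u(\cdot,0)=\gamma$. The function $l\partial_1u-\partial_2u$ vanishes at $s=Y$ and equals $(1+l^2)\mathcal L\gamma$ at $s=0$.

Let $J$ be the derivative of $A'$ at $u$. Harmonicity and (5) give

$$\begin{aligned}&\partial_1\langle A'u,\partial_1u+l\partial_2u\rangle+\partial_2\langle A'u,\partial_2u-l\partial_1u\rangle\\&\quad=\langle J\partial_1u,\partial_1u\rangle+\langle J\partial_2u,\partial_2u\rangle+l\big(\langle J\partial_1u,\partial_2u\rangle-\langle J\partial_2u,\partial_1u\rangle\big)\ge0.\end{aligned}$$

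Integration over the strip proves the claim.

Now let $\bar w\in L^2(\mathbb R)$ and $t>0$. Take $Y=\Lambda/t$, where $\Lambda\ge1$ is fixed in Step 2. Since $\operatorname{Re}\mathcal L\ge0$ and $|\mathcal L|$ grows linearly, $\gamma:=t(t+\mathcal L)^{-1}\bar w$ lies in $W^{1,2}$. Also $\bar w-\gamma=\mathcal L\gamma/t$. By monotonicity,

$$\int_{\mathbb R}\langle A'\bar w,\bar w-\gamma\rangle\ge\int_{\mathbb R}\langle A'\gamma,\bar w-\gamma\rangle\ge0.\tag{16}$$

The map $\bar w\mapsto\bar w-\gamma$ has the multiplier $k_\varphi(\xi/t)$, where

$$k_\varphi(x):=\frac{x\tau}{1+x\tau-il\tau},\qquad\tau:=\tanh(\Lambda x).$$

For $x>0$,

$$k_0\cos^2\varphi\le\operatorname{Re}k_\varphi\le|k_\varphi|\le k_0\le\min\{1,\Lambda x^2\},\qquad\frac{\operatorname{Im}k_\varphi}{\operatorname{Re}k_\varphi}=\frac{\tau}{1+x\tau}\tan\varphi.$$

*Step 2: choice of $\Lambda$ and $r$.* Fix $L\ge1$ with $\tanh L/(1+1/L)\ge1-\eta/2$. For $\Lambda>L^2$ let $X:=[L/\Lambda,1/L]$. On $X$ we have $\tau/(1+x\tau)\ge1-\eta/2$. Hence

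$$\int_Xk_0\,x^{-2}dx\ge\tfrac12\log(\Lambda/L^2),\qquad\int_{(0,\infty)\setminus X}k_0\,x^{-2}dx\le2L.$$

For large $\Lambda$, the inequality

$$\int_{(0,\infty)\setminus X}k_0\,x^{-r-1}dx<\frac\eta2\sin^2\eta\int_Xk_0\,x^{-r-1}dx$$

therefore holds at $r=1$. Fix such a $\Lambda$. By continuity, the inequality holds for some $r\in[1-\eta,1)$.

*Step 3: superposition.* Put

$$M_0(\xi):=\int_0^\infty k_{\varphi(t)}(\xi/t)\,t^{r-1}dt,\qquad D_0(\xi):=\int_0^\infty\beta(t)\operatorname{Re}k_{\varphi(t)}(\xi/t)\,t^{r-1}dt.$$

For $\xi>0$, the substitution $x=\xi/t$ shows that $\operatorname{Re}M_0\asymp|M_0|\asymp\xi^r$. Clearly $0\le\arg M_0\le\sup\varphi$.

By Step 2, the range $x\in X$ supplies at least the fraction $1-\eta/2$ of $\operatorname{Re}M_0$. In this range $t\ge\xi$, so $\varphi(t)\ge\varphi(\xi)$. It follows that

$$\operatorname{Im}M_0(\xi)\ge(1-\eta)\tan\varphi(\xi)\operatorname{Re}M_0(\xi).$$

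Concavity of $\arctan$ gives the lower bound for $\arg M_0$ in (14).

*Step 4: sequences.* For a function $k$ on $\mathbb R$ write

$$k^\sharp(\omega):=\sum_{j\in\mathbb Z}k(\omega+2\pi j)\frac{4\sin^2(\omega/2)}{(\omega+2\pi j)^2},$$

and set $M:=M_0^\sharp$ and $D:=D_0^\sharp$. Since $r<1$, the terms with $j\ne0$ add up to $O(\omega^2)$ for $M$ and to $O(\omega^2\sup\beta)$ for $D$. All terms have nonnegative real part. This proves (14) and (15).

Let $w$ have finite support, let $E$ be the span of its entries, and put $\bar w(s):=w_{\lfloor s\rfloor}$. Apply (16) to $A'y:=P_E(A(x+y)-Ax)+\beta(t)y$. By Plancherel's theorem,

$$\big(k_{\varphi(t)}(\cdot/t)^\sharp w,\ a+\beta(t)w\big)\ge0.$$

Integration against $t^{r-1}dt$ converges absolutely and gives (13). Since $M$ and $D$ are bounded and $A$ is Lipschitz, (13) extends to $\ell^2$. ∎

The next lemma turns (13) into an estimate for iteration (8). In expressions that depend on $\omega$, $G$ stands for $G(e^{-i\omega})$.

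**Lemma 6:** Let $A$ be monotone and Lipschitz. Assume (13) with $\operatorname{Re}M\ge c\omega^r$, $|M|\le C\omega^r$ and $0\le D\le C$. Let $\delta,\mu\in(0,1]$. Let $G$ be analytic in the unit disc with real coefficients, with $g_0\ge2$, $(1-z)^2G$ bounded and $|1+\mu G|\ge c$. Suppose that $\operatorname{Re}(MG)\ge2D|G|^2$, and that

$$W:=\operatorname{Re}(MG)-2D|G|^2+\mu\omega^r|G|^2$$

satisfies

$$W\ge c,\qquad W\ge-c\,\delta^r\operatorname{Re}G,\qquad W\ge c\,\frac{\delta^r}\mu\min\Big\{\frac\delta\omega,\frac{\delta^2}{\omega^2}\Big\}.\tag{17}$$

Then there is $\sigma\in(0,1)$, depending only on the constants, such that every run of (8) of length $N\ge1/\delta$ satisfies

$$\Big\|\frac1N\sum_{n=0}^{N-1}y_n-x^*\Big\|\le C(N\delta)^{-r/2}\,\frac{\|Bx_0\|}\mu,\qquad\text{where }Bx^*=0.$$

**Proof:** After a translation, $x_0=0$, $A0=0$ and $By=Ay+\mu y+Bx_0$. By (9), $y_n-x_{n+1}=E_nBy_n$ for $n<N$, where the $E_n$ are linear operators of norm at most $\sigma$. Put $E_n:=0$ for $n\ge N$.

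For $\vartheta\in[0,1]$ and a sequence $(f_n)_{n\ge0}$, consider the system

$$b_n=\vartheta Ay_n+\mu y_n+f_n,\qquad y_n=-\sum_{k=0}^ng_kb_{n-k}+E_nb_n\qquad(n\ge0).\tag{18}$$

These sequences are taken to vanish for $n<0$. At step $n$ one has to invert $(g_0I-E_n)^{-1}+\vartheta A+\mu I$, which is Lipschitz and strongly monotone. So (18) has a unique solution, and $y_n$ depends only on $f_0,\dots,f_n$.

*Step 1: an estimate for square-summable solutions.* Suppose that $f,y\in\ell^2$. Then $b\in\ell^2$. Put $e_n:=E_nb_n$ and $[y]^2:=\int\omega^r\|\hat y\|^2$. We have $\hat y=-G\hat b+\hat e$ almost everywhere.

Since $D\ge0$, (13) also holds for $\vartheta A$. Hence

$$0\le(My,b)-\mu(My,y)-(My,f)+(Dy,y).$$

The terms satisfy

$$\begin{aligned}(My,b)&\le-\int\operatorname{Re}(MG)\|\hat b\|^2+C\sigma\|b\|^2,\\ \mu(My,y)+(My,f)&\ge c\mu[y]^2-C\mu^{-1}[f]^2,\\ [y]^2&\ge\tfrac12\int\omega^r|G|^2\|\hat b\|^2-C\sigma^2\|b\|^2,\\ (Dy,y)&\le2\int D|G|^2\|\hat b\|^2+C\sigma^2\|b\|^2.\end{aligned}$$

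Because $W\ge c$, the terms containing $\sigma$ can be absorbed when $\sigma$ is small. This leaves

$$\mathcal E:=\int W\|\hat b\|^2\le C\mu^{-1}[f]^2.\tag{19}$$

Also $\mu\|y_n\|\le\|b_n-f_n\|$. Therefore $\|y\|\le C_\mu\|f\|$, with $C_\mu$ independent of $\vartheta$.

*Step 2: if $f\in\ell^2$, then $y\in\ell^2$.* Write $\|\cdot\|_{\le n}$ for the norm over the indices up to $n$. For $\vartheta=0$ we have $b=(1+\mu G)^{-1}(\mu e+f)$. So $\|b\|_{\le n}\le C(\sigma\|b\|_{\le n}+\|f\|)$, and the assertion holds for small $\sigma$.

Suppose that it holds at $\vartheta$. Step 1, applied to truncated inputs, gives $\|y\|_{\le n}\le C_\mu\|f\|_{\le n}$ for all $f$. A solution at $\vartheta'$ is a solution at $\vartheta$ with input $f+(\vartheta'-\vartheta)Ay$. If $|\vartheta'-\vartheta|\,C_\mu\operatorname{Lip}(A)\le1/2$, it follows that $\|y\|_{\le n}\le2C_\mu\|f\|$ for all $n$. Finitely many such steps reach $\vartheta=1$.

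*Step 3: choice of the input.* Take $\vartheta=1$ and

$$f_n:=\min\{1,(2-n/N)_+\}\,Bx_0,\qquad R:=\|Bx_0\|/\mu.$$

For $n<N$, the solution of (18) is the given run. Since $\|\hat f\|\le C\mu R\min\{N,1/\omega\}$, (19) gives $\mathcal E\le C\mu R^2N^{1-r}$.

For $n\ge0$ let $x_n^*$ be the zero of $A+\mu I+f_n$. Then $x^*_n=x^*$ for $n\le N$ and $x^*_n=0$ for $n\ge2N$. Moreover $\|x^*_n\|\le R$ and $\|x^*_{n+1}-x^*_n\|\le R/N$. The even sequence $\zeta_n:=x^*_{|n|}$ therefore satisfies

$$\int\|\hat\zeta\|^2\le CNR^2,\qquad\int\omega^2\|\hat\zeta\|^2\le CR^2/N,\qquad\int\omega\|\hat\zeta\|^2\le CR^2,$$

the last by the Cauchy-Schwarz inequality.

Strong monotonicity gives $\mu\sum_{n\ge0}\|y_n-x_n^*\|^2\le(b,y)-(b,\zeta)$. By (17),

$$(b,y)\le-\int\operatorname{Re}G\,\|\hat b\|^2+\sigma\|b\|^2\le C\delta^{-r}\mathcal E,$$

$$|(b,\zeta)|\le\delta^{-r}\mathcal E+\delta^r\int\frac{\|\hat\zeta\|^2}W\le\delta^{-r}\mathcal E+C\mu R^2\Big(\frac1\delta+\frac1{N\delta^2}\Big).$$

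As $N\delta\ge1$, we obtain $\sum_{n<N}\|y_n-x^*\|^2\le CR^2N(N\delta)^{-r}$. Convexity of the squared norm finishes the proof. ∎

We now choose the inertial factors. Put $\alpha:=(1-r)/3$, so that $\alpha\le\eta/3$.

**Lemma 7:** Let $\psi$ be a profile, and assume one of the following:

(a) $\psi\le\alpha$ and $A\in\mathcal A(\psi)$;

(b) $\psi$ is a constant in $[\alpha,\pi/2-\eta]$ and $A$ is $\psi$-monotone.

Then, for $\mu\in(0,1]$, a $\mu$-solver can be built from at most $C\mu^{-1}S_\psi(\mu)^{-(1-6\eta)}$ calls of any $1$-solver. The construction depends only on $\eta$, $\psi$ and $\mu$.

**Proof:** *Step 1: the scales.* Let $v:(0,1]\to(0,1]$ be the inverse of the increasing function $u\mapsto uS_\psi(u)$, and put $v(t):=1$ for $t>1$. Almost everywhere on $(0,1)$ we have $d\log v/d\log t=1+\frac2\pi\psi(v)$. Hence

$$\log S_\psi(v(t))=\log\frac t{v(t)}=\frac2\pi\int_t^1\psi(v(s))\frac{ds}s\qquad(t\le1).\tag{20}$$

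Put $\varphi(t):=\psi(\kappa v(t))$, where $\kappa\in(0,1)$ is chosen in Step 3. Until then, no constant depends on $\kappa$.

In case (a) let $\beta(t):=\kappa v(t)\tan\varphi(t)$ and $\varphi_0:=\alpha$. In case (b) let $\beta:=0$ and $\varphi_0:=\psi$. Lemma 5 applies in both cases.

Let $\bar\varphi$ equal $\varphi$ on $(0,1)$ and $\varphi_0$ on $[1,\infty)$. Define $m(t):=\sup_{u\ge1}u^{-\alpha}\bar\varphi(tu)$. Then $m$ is nondecreasing, $\varphi\le m\le\varphi_0$, and

$$m(tu)\le u^\alpha m(t)\ \ (u\ge1),\qquad m(t)\ge\alpha\min\{t,1\}^\alpha,\qquad\int_0^1(m-\varphi)\frac{dt}t\le C.\tag{21}$$

The last bound follows by integrating $m(t)-\varphi(t)\le\int_{[t,1]}(t/s)^\alpha\,d\bar\varphi(s)$.

*Step 2: the function $G$.* For $\operatorname{Re}s\ge0$, $s\ne0$, define

$$q(t):=\frac2\pi\big(\varphi(\eta t)-6\eta\,m(t)\big),\qquad G_0(s):=\frac1s\exp\int_0^\infty q(t)\Big(\frac1{t+s}-\frac1{t+1}\Big)dt.\tag{22}$$

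Set $G(z):=h+G_0(1-z)$, where $h\ge1$ is chosen in Step 3. Then $g_0=h+1$.

We have $|q|\le2\varphi_0/\pi$ and $q\ge-\alpha$. Since $\int_0^\infty|\operatorname{Im}(t+s)^{-1}|\,dt=|\arg s|$, both $|\arg G_0|$ and $|\arg G|$ are at most $\pi-\eta$. In particular $|1+\mu G|\ge\sin\eta$.

Splitting the integral in (22) at $|s|$ and at $1$ gives

$$|G_0(s)|\asymp\exp\int_{|s|}^1(1+q(t))\frac{dt}t.\tag{23}$$

Thus $(1-z)^2G$ is bounded, and $g(\omega):=|G_0(i\omega)|\ge c\omega^{\alpha-1}$ on $(0,\pi]$.

Differentiating (22) gives $|sG_0'(s)/G_0(s)|\le1+\pi/2$. Therefore

$$|G_0(1-e^{-i\omega})-G_0(i\omega)|\le C\omega g(\omega).\tag{24}$$

*Step 3: the phase.* We have $\arg G_0(i\omega)=-\frac\pi2-\Delta(\omega)$, where

$$\Delta(\omega)=\int_0^\infty\big(\varphi(\eta t)-6\eta\,m(t)\big)\frac{2\omega\,dt}{\pi(t^2+\omega^2)}.$$

The weight is a probability density with half of its mass on $t\ge\omega$. So the mean of $m$ is at least $m(\omega)/2$.

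For $t\le\omega/\eta$ we have $\varphi(\eta t)\le\varphi(\omega)$. For larger $t$, (21) gives $\varphi(\eta t)\le(\eta t/\omega)^\alpha m(\omega)$, and this range contributes at most $\frac{2\eta}{\pi(1-\alpha)}m(\omega)\le\eta m(\omega)$. Hence

$$-\varphi_0\le\Delta\le\varphi-2\eta m.$$

By (14), $\eta m\le\arg M_0-\Delta\le\pi-2\eta$. Consequently

$$\operatorname{Re}\big(M_0G_0(i\omega)\big)=|M_0|\,g\sin(\arg M_0-\Delta)\ge c\,m\omega^rg.$$

Together with (14) and (24), this yields

$$\operatorname{Re}(MG)\ge c\,m\omega^rg-C\omega^{1+r}g+ch\omega^r.$$

By (21), the negative term is at most half of the first term when $\omega$ is below some constant $\omega_0>0$. On $[\omega_0,\pi]$, $g$ is bounded by a constant. We can thus fix $h=h(\eta)$ so that $\operatorname{Re}(MG)\ge c\,m\omega^rg$ everywhere. Then also $|G|\asymp g$.

In case (b), $D=0$. In case (a), (20) and (21) give

$$\beta(t)\le2\kappa\,m(\omega)v(\omega)\max\{1,t/\omega\}^{1+2\alpha},\qquad m(\omega)v(\omega)\ge c\,\omega^{1+2\alpha}.$$

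Since $1+2\alpha+r<2$, (15) implies $D\le C\kappa\,mv\,\omega^r$. For $t<1$ we have $q(t)\le\frac2\pi\psi(v(t))$, so (20) and (23) give $vg\le C$. Hence $D|G|^2\le C\kappa\,m\omega^rg$. Fix $\kappa=\kappa(\eta)$ so small that

$$\operatorname{Re}(MG)-2D|G|^2\ge c\,m\omega^rg.$$

*Step 4: verification of (17).* Define $\delta\in(0,1]$ by $\mu=\exp\big(-\int_\delta^1(1+q)\,dt/t\big)$. Then

$$W\ge c\,\omega^r(mg+\mu g^2),\qquad\mu g(\omega)\asymp\exp\int_\omega^\delta(1+q)\frac{dt}t.$$

First, $W\ge c\,\omega^{r+2\alpha-1}\ge c$.

If $\omega\le\delta$, then $\mu g\ge c(\delta/\omega)^{1-\alpha}$. Since $r=1-3\alpha$, the term $\mu\omega^rg^2$ is at least $c\,\delta^rg$ and at least $c\,\delta^r\mu^{-1}\delta/\omega$. These are the other two bounds in (17).

Now let $\omega\ge\delta$. By (24), $-\operatorname{Re}G\le g\sin\Delta+C\omega g\le Cmg$, which gives the second bound.

For the third bound in case (a), use $\mu g\ge c(\delta/\omega)^{1+\alpha}$ and $2\alpha\le r$ in the term $\mu\omega^rg^2$. In case (b), use $m\ge\alpha$ and $\mu g\ge c(\delta/\omega)^2$ in the term $\omega^rmg$.

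*Step 5: the size of $\delta$.* By (20), $v(\kappa t)\le\kappa v(t)$ for $t\le1$, so $\varphi(\eta t)\ge\psi(v(\kappa\eta t))$. Replacing $t$ by $\kappa\eta t$ changes the integral of a bounded function against $dt/t$ by at most a constant. Using (21) and then (20), we get

$$\log\frac\delta\mu=\int_\delta^1q\,\frac{dt}t\ge(1-6\eta)\frac2\pi\int_\delta^1\psi(v(t))\frac{dt}t-C=(1-6\eta)\log S_\psi(v(\delta))-C.$$

Since $q\le\frac2\pi\psi(v)$, we have $v(\delta)\le\mu$. Therefore

$$1/\delta\le CQ(\mu),\qquad Q(\mu):=\mu^{-1}S_\psi(\mu)^{-(1-6\eta)}.$$

*Step 6: the solver.* For $\mu\ge1/16$, use Lemma 2(ii). Let $\mu<1/16$.

To find $y_n$ in (8), apply a $(\mu+1/g_0)$-solver $j$ times to $B':=B+(\cdot-w_n)/g_0$, starting at $w_n$. By Lemma 2(i), the error $e:=g_0B'y_n=y_n+g_0By_n-w_n$ satisfies

$$\|e\|\le2^{1-j}g_0\|w_n-y_n\|\le2^{1-j}g_0\big(g_0\|By_n\|+\|e\|\big).$$

So a constant $j$ achieves the tolerance $\sigma$. By Lemma 2(ii), each step of (8) costs at most $C$ calls of the $1$-solver.

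By Lemma 6, at most $CQ(\mu)$ calls therefore take any point $x'$ to a point $x''$ with

$$\|x''-x^*\|\le2^{-11}\|Bx'\|/\mu.$$

Apply Lemma 2(iii) once before and once after this run. The result satisfies

$$\|By\|\le32\cdot2^{-11}\cdot32\,\mu\|x-x^*\|=\frac\mu2\|x-x^*\|.$$

The number $n(\mu)$ of calls thus obeys $n(\mu)\le2n(16\mu)+CQ(\mu)$. Since $\chi\le1/2$, we have $Q\ge1$ and $Q(16\mu)\le Q(\mu)/4$. Induction gives $n(\mu)\le CQ(\mu)$. ∎

**Lemma 8:** Let $\psi$ be a profile and let $\eta,\mu\in(0,1]$. There is a procedure, depending only on $(\eta,\psi,\mu)$, which is a $\mu$-solver for $A=I-T$ whenever $T$ is nonexpansive and $A\in\mathcal A(\psi)$. It can be run on any $T$. It makes a fixed number of evaluations, at most $C_\eta\mu^{-1}S_\psi(\mu)^{-(1-\eta)}$.

**Proof:** It suffices to obtain the exponent $1-8\eta$ for $\eta\le1/8$.

Where $\psi<\alpha$, put $\tilde\psi:=\psi$. Elsewhere, round $\psi$ down to the finite set $\{\alpha(1+\eta)^j:j\ge0\}\cap[\alpha,\pi/2-\eta]$. Then $(1-2\eta)\psi\le\tilde\psi\le\psi$. Concavity of $\chi$ gives $S_{\tilde\psi}\ge S_\psi^{1-2\eta}$.

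Split $[\mu,1]$ into at most $C$ intervals $[\nu_-,\nu_+]$ such that, in the interior of each, $\tilde\psi$ is either less than $\alpha$ or equal to a constant $\varphi\ge\alpha$. We claim that a $\nu_-$-solver needs at most

$$C\,\frac{\nu_+}{\nu_-}\Big(\frac{S_{\tilde\psi}(\nu_+)}{S_{\tilde\psi}(\nu_-)}\Big)^{1-6\eta}$$

calls of a $\nu_+$-solver.

In the first case, apply Lemma 7(a) to $A/\nu_+$ with the profile $\psi(\nu_+\,\cdot)$.

In the second case, put $b:=\nu_-\tan\varphi$. Letting $v\downarrow\nu_-$ in the definition of $\mathcal A(\psi)$ shows that $A+bI$ is $\varphi$-monotone. If $\nu_+\le2(\nu_-+b)$, then Lemma 2(ii) suffices.

Otherwise, apply Lemma 7(b) to $(A+bI)/(\nu_+-b)$ with the parameter $\nu_-/(\nu_+-b)$. This gives a $(\nu_-+b)$-solver for $A$, and Lemma 2(ii) turns it into a $\nu_-$-solver. The claim follows.

By Lemma 2(ii) and (iv), a $1$-solver costs a constant number of evaluations. Multiplying the bounds over the intervals proves the lemma. ∎

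It remains to remove the knowledge of $\psi$ and $\eta$. We use the fact that (7) can be checked from the data.

**Proof of Theorem 2:** Put $\ell:=\log(1/\mu)>1$ and $\nu:=\mu e^{\sqrt\ell}<1$. Apply Lemma 7(a), with $\eta=1/6$ and the zero profile, to $A/\nu$. This builds a $\mu$-solver from $O(\nu/\mu)$ calls of a $\nu$-solver, with an absolute constant. We describe how these calls are answered.

Let $\mathcal F$ be the set of profiles that are constant on each $[e^{-i},e^{1-i})$ for $1\le i\le\lceil\ell\rceil$, vanish below $e^{-\lceil\ell\rceil}$, and take values in

$$\{0\}\cup\{\ell^{-1}(1+\ell^{-1/4})^j:j\ge0\}.$$

At most $O(\ell^{1/4}\log(2\ell))$ of these values lie in $[0,\pi/2]$. Since profiles are monotone, $\log|\mathcal F|=O(\ell^{1/4}\log^2(2\ell))$.

A *candidate* is the procedure of Lemma 8 for $(1/k,\psi',\nu)$, where $k\le\ell$ is a positive integer and $\psi'\in\mathcal F$. There are $O(e^{\sqrt\ell})=O(\nu/\mu)$ candidates. List them in order of increasing number of evaluations.

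To answer a call, run the first remaining candidate twice in succession and test (7). If the test succeeds, return the result, which satisfies (6). If it fails, delete that candidate for good and try the next one from the same starting point.

A candidate with $A\in\mathcal A(\psi')$ is never deleted. This includes those with $\psi'=0$, so the procedure is a $\mu$-solver for every nonexpansive $T$.

Now let $A\in\mathcal A(\psi)$. Each trial either answers a call or deletes a candidate. Hence, for every $\psi'\in\mathcal F$ with $\psi'\le\psi$ and every $k\le\ell$, the total number of evaluations is at most

$$O(\nu/\mu)\cdot C_{1/k}\,\nu^{-1}S_{\psi'}(\nu)^{-(1-1/k)}.\tag{25}$$

Choose $\psi'$ by rounding down $\psi(e^{-i})$ on the $i$-th interval. Then $\psi'(v)\ge(1-\ell^{-1/4})\psi(v/e)-1/\ell$ on $[\mu,1)$, so

$$\log S_{\psi'}(\nu)\ge(1-\ell^{-1/4})\log S_\psi(\nu)-2.$$

Since $\psi$ is nondecreasing, $\log S_\psi(\nu)\ge(1-\ell^{-1/2})\log S_\psi(\mu)$.

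Given $\eta$, take $k=\lceil2/\eta\rceil$. If $\ell\ge(4/\eta)^4$, then (25) gives (12). For smaller $\ell$, $S_\psi(\mu)\le e^{\ell/2}$ is bounded in terms of $\eta$, and (25) with $k=1$ gives (12).

Finally, the quantity $4^jS_\psi(4^{-j})^{-(1-\eta)}$ at least doubles when $j$ increases by one. Summation gives the total cost of $y_1,\dots,y_j$. ∎

## 5. LOWER BOUND AND THE INTEGRAL TEST

**Theorem 3:** There is an absolute constant $c>0$ such that $N_{\mathcal T}(\varepsilon)\ge c\,\varepsilon^{-1}S_\psi(\varepsilon)^{-1}$ for every hereditary class $\mathcal T$ and every $\varepsilon\in(0,1/8)$. The bound holds even if the method only has to succeed on the affine members of $\mathcal T$.

**Proof:** Let $n:=N_{\mathcal T}(\varepsilon)$. Let $\mathcal P$ be the set of real polynomials $P$ of degree at most $n+1$ with $P(0)=0$ and $P'(0)=1$. Choose $P_*\in\mathcal P$ that minimizes $\max_K|P|$, and call the minimum $\rho$. It is positive because $[0,1]\subset K$.

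*Step 1: $\rho\le\varepsilon$.* We use the optimality condition for the convex function $\max_K|P|^2$, together with Carathéodory's theorem. They give points $\lambda_1,\dots,\lambda_d\in K$ with $|P_*(\lambda_j)|=\rho$, and positive weights $a_j$ with sum one, such that

$$\sum_ja_j\operatorname{Re}\big(\overline{P_*(\lambda_j)}\,(P-P_*)(\lambda_j)\big)=0\qquad\forall P\in\mathcal P.$$

On $\mathbb C^d=\mathbb R^{2d}$ let $J:=\operatorname{diag}(\lambda_j)$ and $\zeta:=(\sqrt{a_j})_j$. Then $J$ is invertible, $\|\zeta\|=1$, and $\|P(J)\zeta\|\ge\rho$ for all $P\in\mathcal P$.

In particular, $J\zeta,\dots,J^{n+1}\zeta$ are linearly independent over $\mathbb R$. Choose an orthonormal basis $(e_k)$ of $\mathbb R^{2d}$ whose first $k$ vectors have the same span as $J\zeta,\dots,J^k\zeta$, for each $k\le n+1$.

For a linear isometry $U:\mathbb R^{2d}\to\ell^2$, define

$$Tx:=x-UJ(U^*x-\zeta).$$

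By (H1) and (H2), $T\in\mathcal T$. Also $\operatorname{dist}(0,F(T))=1$.

We construct $U$ while a deterministic method runs. Let $x_1,\dots,x_n$ be its queries and $x_{n+1}$ its output. Once $x_k$ is known, choose the unit vector $Ue_k$ orthogonal to $x_1,\dots,x_k$ and to the earlier $Ue_i$. At the end, choose the remaining $Ue_i$ orthonormal and orthogonal to all these vectors.

Then $U^*x_k\in\operatorname{span}(e_1,\dots,e_{k-1})$. So $Tx_k$ depends only on $x_k$ and $Ue_1,\dots,Ue_k$, and the construction is consistent. For the output we obtain $\|x_{n+1}-Tx_{n+1}\|=\|P(J)\zeta\|\ge\rho$ for some $P\in\mathcal P$.

Hence $\rho\le\varepsilon$. This also forces $n\ge1$, because $\rho\ge1$ when $n=0$.

*Step 2: a lower bound for $\rho$.* The function $u:=\max\{0,\log(|P_*|/\rho)\}$ is continuous and subharmonic, and it vanishes on $K$. Bernstein's growth estimate for polynomials bounded on $[0,1]$ gives $u\le(n+1)\log7$ on the unit disc.

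Let $t<1/2$. By Lemma 1, $K$ contains $0$, $2t$ and $2te^{\pm i(\pi/2-\psi(2t))}$. By convexity it contains the arc $\{te^{is}:|s|\le\pi/2-\psi(2t)\}$. Lemma 4, with $\Theta(t)=\pi+2\psi(2t)$, yields

$$\max_{|\lambda|\le2\varepsilon}u\le C(n+1)\exp\Big(-\int_{8\varepsilon}^1\frac{\pi}{\pi+2\psi(v)}\frac{dv}v\Big)\le C'(n+1)\,\varepsilon S_\psi(\varepsilon),$$

with absolute constants. By Cauchy's estimate and Step 1,

$$1=P_*'(0)\le\frac\rho{2\varepsilon}\,e^{C'(n+1)\varepsilon S_\psi(\varepsilon)}\le\frac12\,e^{2C'n\varepsilon S_\psi(\varepsilon)}.$$

Taking logarithms proves the theorem. ∎

**Theorem 4:** Every hereditary class $\mathcal T$ satisfies (3). Moreover, exactly one of the following holds.

(i) $\int_0^1\psi(v)\,dv/v<\infty$. Then $\varepsilon N_{\mathcal T}(\varepsilon)$ stays between two positive constants as $\varepsilon\to0$, so Halpern's iteration has the optimal order on $\mathcal T$.

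(ii) $\int_0^1\psi(v)\,dv/v=\infty$. Then, as $\varepsilon\to0$,

$$N_{\mathcal T}(\varepsilon)=\varepsilon^{-1}S_\psi(\varepsilon)^{-1+o(1)}=o(1/\varepsilon).$$

In both cases, the method of Theorems 1 and 2 attains the stated estimate.

**Proof:** The lower bound in (3) is Theorem 3. For the upper bound, start (10) at $u_1=0$ and take the least $j\ge1$ with $\sqrt2\,4^{-j}\le\varepsilon$. Then $4^j\le6/\varepsilon$ and $S_\psi(4^{-j})\ge S_\psi(\varepsilon)$. Now apply Lemma 1, (11) and Theorem 2.

Since $\psi/\pi\le\chi(\psi)\le2\psi/\pi$, the function $S_\psi$ is bounded in case (i) and tends to infinity in case (ii). Both statements follow from (3). ∎

**Remark:**

- Every compact convex set $K$ that is symmetric about the real axis and satisfies $[0,1]\subset K\subset\{|1-\lambda|\le1\}$ arises from a hereditary class. Take all nonexpansive $T$ for which the derivatives $J$ of the finite-dimensional compressions of $I-T$ have numerical range in $K$ almost everywhere. This condition survives mollification and weak limits of derivatives, which gives (H1)–(H3).

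- Let $K$ be the part of that disc where $a|\operatorname{Im}\lambda|\le\operatorname{Re}\lambda\,\log(2e/\operatorname{Re}\lambda)$, with $a>0$. This set is tangent to the imaginary axis, and $\psi(v)\sim a/\log(1/v)$. Theorem 4 gives
$$N_{\mathcal T}(\varepsilon)=\varepsilon^{-1}\big(\log(1/\varepsilon)\big)^{-2a/\pi+o(1)}.$$
If instead $\psi(v)=O((\log(1/v))^{-b})$ with $b>1$, the order $1/\varepsilon$ cannot be improved.

- If $\psi(v)\to\psi_0>0$ as $v\to0$, the gain is a power of $\varepsilon$, and $N_{\mathcal T}(\varepsilon)=\varepsilon^{-\pi/(\pi+2\psi_0)+o(1)}$. Proximal mappings have $\psi_0=\pi/2$.

- The constants in (3) do not depend on the class, so (3) is informative in case (i) as well. Let $K$ be the part of the disc where $|\operatorname{Im}\lambda|\le\delta<1/8$. Its class contains every nonexpansive mapping that differs from a gradient by a $\delta$-Lipschitz mapping. For $\varepsilon\le\delta$, $S_\psi(\varepsilon)$ is within absolute factors of $\delta^{-1/2}$. Hence
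$$c\,\delta^{1/2}/\varepsilon\le N_{\mathcal T}(\varepsilon)\le C_\eta\,\delta^{(1-\eta)/2}/\varepsilon.$$
The method needs neither $\delta$ nor the decomposition.

- With $\theta_n,\beta_n\in[0,1]$ and $\alpha_n\in[0,1/2]$, as in [21], iteration (1) does not beat the order $1/n$ on any hereditary class. Each such class contains $Tx=(1-\lambda)x$ on $\mathbb R$ with $\lambda=1/(4n)$. Starting from $x_0=x_1=1$, induction gives $|x_i-x_{i-1}|\le2\lambda$ and $|w_i-1|\le2\lambda i$ for $1\le i\le n$. So the residuals at $w_1,\dots,w_n$ are all at least $1/(8n)$.

## 6. CONCLUDING REMARKS

For a hereditary class of nonexpansive mappings, its plane similarities decide whether a deterministic method can beat the rate $1/n$. They also determine the speed-up, up to a power $1+o(1)$, and one inertial method attains it without knowing the class.

We have not shown that $\eta$ can be taken to be $0$ in (3), and our lower bound does not cover randomized methods. We count only evaluations of $T$. The method stores a long history and its constants are large, so a practical version with the same guarantee remains to be found.
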